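# Causal Mediation Analysis with Slowly Growing Numbers of Surrogates: Sharp Conditions for Identification and Root-n Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In many mediation studies the confounders and the mediators are latent, and only $p$ and $q$ noisy surrogates of them are recorded. Yadav, Bo, Ghassami and Mukherjee (2026) proved that their factor-adjusted estimator of the mediation functional is $\sqrt n$-consistent and asymptotically normal when $p\wedge q\gg n$. We determine the growth condition that their model actually requires. The minimax rate is $n^{-1/2}+\chi_X/p+\chi_M/q$, where $\chi_X,\chi_M\in\{0,1\}$ are explicit functions of the latent distribution. Both vanish unless an independent Gaussian component of the factors is imbalanced between the treatment arms. When they vanish, the functional is exactly identified from finitely many surrogates, and $\sqrt n$-inference is possible however slowly $p$ and $q$ grow. A single weighting estimator attains the minimax rate without knowing $\chi_X$, $\chi_M$ or the numbers of factors. It also yields a confidence interval that is uniformly valid over the whole model. We further show that the original estimator needs only $p\wedge q\gg\sqrt n$, which settles a question left open by its authors.

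***Keywords:*** Mediation Analysis; Latent Factor Models; Errors in Variables; Non-Gaussianity; Minimax Rates

## 1 Introduction

Mediation analysis splits the effect of a treatment into a part that passes through an intermediate variable and a part that does not (Robins and Greenland, 1992; Imai et al., 2010). When the mediator and the confounders are seen only through noisy surrogates, a natural approach is to summarize the surrogates by principal components and use these in the mediation regressions. Yadav et al. (2026) develop this approach under the name FARMA, building on the projections of Fan and Liao (2022). Their main theorem gives asymptotic normality, with the variance of the same regressions run on the true factors. It assumes $(p\wedge q)/n\to\infty$ and $\log(p\vee q)/n\to0$, and they leave open whether $(p\wedge q)/\sqrt n\to\infty$ suffices.

The order $\sqrt n$ is the usual threshold in factor-augmented regression (Bai and Ng, 2006). When $\sqrt n/p$ tends to a constant, Gonçalves and Perron (2014, 2020) and Jiang et al. (2025) correct the resulting bias under restrictions on the cross-sectional dependence of the errors. Liao et al. (2026) allow an overestimated number of factors when $p\asymp n$ and the factor strength exceeds $\sqrt n\log n$. These results do not cover $p\ll\sqrt n$. Moreover, in the model of Yadav et al. the error covariance is an arbitrary matrix with bounded spectrum. The bias therefore cannot be estimated by thresholding, and one group of surrogates cannot serve as instruments for another.

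A second line of work shows that non-Gaussian regressors can identify an errors-in-variables regression without side information (Geary, 1942; Reiersøl, 1950; Bickel and Ritov, 1987; Ben-Moshe, 2021). Closest to our method, Evdokimov and Zeleneev (2026) correct moment conditions with a fixed number of averaged derivatives. They require the measurement error to shrink polynomially in $n$, and they assume a rank condition. Mackey et al. (2018) and Jin et al. (2025) use non-Gaussianity in a related way to obtain higher-order orthogonality in partially linear models.

We use weights that balance the estimated factors and whose averaged derivatives of *every* order are small. Our contributions are as follows.

**Identification.** We give a condition on the latent distribution that is necessary and sufficient for exact identification, at all values of the regression slopes, once $p$ and $q$ exceed a constant. The condition says that no independent Gaussian component is imbalanced between the arms.

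**Estimation.** Under this condition our estimator is $\sqrt n$-consistent and asymptotically normal as $n,p,q\to\infty$, with no relation among the three. For example, $p=q=\lceil\log\log n\rceil$ is allowed. The estimator comes with an interval that remains valid when the condition fails. We also prove that FARMA itself is valid as soon as $p\wedge q\gg\sqrt n$.

**Optimality.** For every latent distribution we find the minimax rate and the exact growth condition for $\sqrt n$-inference.

Several ingredients are borrowed. Minimum-variance balancing weights follow Zubizarreta (2015), and widening an interval by a bias bound follows Armstrong and Kolesár (2018). Lemma C.1 uses the classical cumulant expansion (Barbour, 1986). It is also classical that the moment generating function of a sub-Gaussian, non-Gaussian variable has a complex zero (Lukacs, 1970). Such zeros yield functions with mean zero under every shift, a fact used by Xiao et al. (2026) in independent component analysis. Our lower bounds adapt Reiersøl's device of moving Gaussian variance between signal and noise.

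Section 2 describes the model and Section 3 treats identification. Section 4 defines the estimator, Section 5 states its properties, and Section 6 concludes. All proofs are in the appendices.

## 2 Model Setting

We observe $n$ copies of $(X,A,M,Y)$. Here $A\in\{0,1\}$ is the treatment, $Y\in\mathbb R$ is the outcome, and $X\in\mathbb R^p$ and $M\in\mathbb R^q$ are surrogates. The latent covariates $f_X\in\mathbb R^{\bar p}$ and latent mediators $f_M\in\mathbb R^{\bar q}$ have fixed dimensions. The model of Yadav et al. (2026) is

$$f_M=\delta_A+B_Af_X+u_A,\qquad Y=\alpha_A+\beta_A^\top f_X+\gamma_A^\top f_M+\epsilon_A,\tag{2.1}$$

$$X=\Gamma_Xf_X+u_X,\qquad M=\Gamma_Mf_M+u_M,\tag{2.2}$$

with $\mathbb Ef_X=0$. Under consistency, positivity and sequential exchangeability, the cross-world mean $\mathbb E[Y^{(1,f_M^{(0)})}]$ equals

$$\theta_0=\alpha_1+\gamma_1^\top\delta_0 .$$

This is our target. We use the causal assumptions only to interpret it. With $\theta_{aa}=\alpha_a+\gamma_a^\top\delta_a$, the natural direct and indirect effects are $\theta_0-\theta_{00}$ and $\theta_{11}-\theta_0$.

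**Notations.** Put $m=p\wedge q$ and $N=n\wedge m$. Let $\pi_a=P(A=a)$, let $\mu_a$ and $\Sigma_a$ be the mean and covariance of $f_X$ given $A=a$, and let $\Sigma_u=\operatorname{Cov}(u_1)$. We write $\|\cdot\|$ for Euclidean and operator norms, and $(x,y)$ for stacked column vectors. The sub-Gaussian norm of a vector is $\|\xi\|_{\psi_2}=\sup_{\|v\|=1}\|v^\top\xi\|_{\psi_2}$. For complex $z$, let $\varphi_\xi(z)=\mathbb Ee^{z^\top\xi}$. The letter $\nu$ denotes a multi-index.

## 3 Identification

Fix a constant $K$. We impose a subset of the assumptions in the main theorem of Yadav et al. (2026).

**Assumption 3.1 (Sampling and errors).** The units are i.i.d., and for each $a\in\{0,1\}$:

1. $(f_X,A)$, $u_a$, $\epsilon_a$, $u_X$ and $u_M$ are mutually independent.
2. $f_X$ and the four errors are centered, with sub-Gaussian norms at most $K$.
3. $\Sigma_a$ and the covariances of the four errors have smallest eigenvalue at least $1/K$, and $\pi_a\ge1/K$.

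**Assumption 3.2 (Model parameters).** The coefficients in (2.1) have norm at most $K$. The eigenvalues of $\Gamma_X^\top\Gamma_X/p$ and $\Gamma_M^\top\Gamma_M/q$ lie in $[1/K,K]$.

Let $\mathcal M$ be the class of models satisfying both assumptions. Its dependence on $(p,q,K)$ is suppressed. The following notion, familiar from non-Gaussian component analysis (Blanchard et al., 2006), locates the obstruction to identification.

**Definition 3.1 (Gaussian directions).** For a sub-Gaussian vector $\xi\in\mathbb R^k$ with mean $\mu$ and covariance $\Sigma\succ0$, let

$$\mathcal G(\xi)=\{v\in\mathbb R^k:\ x\mapsto v^\top\nabla\log\varphi_\xi(x)\text{ is affine on }\mathbb R^k\}.$$

This is a linear subspace. If $v^\top\Sigma v=1$, then

$$v\in\mathcal G(\xi)\iff v^\top\xi\text{ is Gaussian and independent of }\xi-\Sigma vv^\top\xi.\tag{3.1}$$

Indeed, both sides say that $\log\varphi_\xi(x+sv)=\log\varphi_\xi(x)+sv^\top\mu+s^2/2$ for all real $s$ and all $x$ with $v^\top\Sigma x=0$.

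**Definition 3.2 (Latent shape).** A *shape* $\Lambda$ consists of a fixed law of $(A,f_X,u_1)$ compatible with Assumption 3.1 and a fixed value $\delta^*$ of $\delta_1-\delta_0$. Let $\mathcal G_0$, $\mathcal G_1$ and $\mathcal G_u$ be the Gaussian directions of $f_X\mid A=0$, of $f_X\mid A=1$ and of $u_1$. Define two indicators:

- $\chi_M=1$ if $\delta^*\not\perp\mathcal G_u$, and $\chi_M=0$ otherwise.
- $\chi_X=1$ if $\mu_a\not\perp\mathcal G_a$ for some $a$, or if $\chi_M=1$ and $\mathcal G_1\ne\{0\}$. Otherwise $\chi_X=0$.

Put

$$r=\frac{\chi_X}{p}+\frac{\chi_M}{q}.$$

Let $\mathcal M(\Lambda)$ consist of the models in $\mathcal M$ in which $f_X\mid A=0$, $f_X\mid A=1$ and $u_1$ have the same cumulants as under $\Lambda$, apart from their covariances, and $\|\delta_1-\delta_0-\delta^*\|\le r$.

Every model belongs to the class defined by its own shape. Within $\mathcal M(\Lambda)$, the slopes, the loadings and the laws of all other errors are restricted only by Assumptions 3.1 and 3.2.

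**Theorem 3.1.** *Fix a shape $\Lambda$.*

*(i) Suppose $\chi_X=\chi_M=0$. There is $m_0=m_0(K,\Lambda)$ such that, for $p,q\ge m_0$, a model in $\mathcal M(\Lambda)$ and a model in $\mathcal M$ that have the same law of $(X,A,M,Y)$ have the same $\theta_0$.*

*(ii) There are $K_0,c>0$, depending on $\Lambda$, such that for $K\ge K_0$, $p\ge\bar p$ and $q\ge\bar q$, the class $\mathcal M(\Lambda)$ contains two models with the same law of $(X,A,M,Y)$ and $|\theta_0-\theta_0'|\ge cr$.*

Yadav et al. identify $\theta_0$ up to an error of order $1/p+1/q$. Theorem 3.1 shows when this error can be removed altogether.

To see why it can, let $W=f+e$ be scalar with $e$ independent of $f$, and suppose $\varphi_f$ has a simple complex zero $z_0$. Then $e^{z_0W}$ has mean zero and is uncorrelated with $e$, whatever the sub-Gaussian law of $e$. Its covariance with $W$ is $\varphi_f'(z_0)\varphi_e(z_0)$, which is nonzero when $e$ is small. Thus $W$ supplies its own exact instrument.

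**Remark 3.1 (Examples).** If no nonzero linear combination of $f_X$ within an arm, or of $u_1$, is Gaussian, then $r=0$.

A Gaussian $f_X$ is also compatible with $r=0$. For $v\in\mathcal G_a\setminus\{0\}$, the function $P(A=a\mid v^\top f_X=x)$ is then a bounded exponential of a quadratic. If the propensity score is logistic, this function is monotone. If the propensity score is bounded away from $0$ and $1$, the function is bounded away from $0$. In either case it must be constant, so $v^\top\mu_a=0$. Hence $r=0$ whenever $\delta^*\perp\mathcal G_u$.

By contrast, Gaussian $u_1$ with $\delta_1\ne\delta_0$ gives $\chi_M=1$. The simulation design of Yadav et al. is of this kind.

## 4 A Weighting Algorithm for Mediation Analysis

The algorithm does not search for complex zeros. It solves two quadratic programs on each fold. Set

$$R=(\log N)^{1/3},\qquad D=\lceil\log n\rceil,\qquad \|w\|_R^2=\sum_\nu R^{-2|\nu|}\{\partial^\nu w(0)\}^2,$$

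and choose a tuning parameter $\ell\in[1,\log N]$.

Let $W=(W_X,W_M)$ be the scores constructed in Step 1 below, and let $\mathbb P_a$ denote the average over units in the evaluation fold with $A=a$. For a function $w$ of $W$, define

$$J_1(w)=\mathbb P_1w^2+\frac{\|w\|_R^2}{\sqrt N}+n\ell^2\sum_{|\nu|\ge1}\frac{(\mathbb P_1\partial_X^\nu w)^2}{p^{(|\nu|+3)/2}}+n\ell^2\sum_{|\nu|\ge1}\frac{(\mathbb P_1\partial_M^\nu w)^2}{q^{(|\nu|+3)/2}}.\tag{4.1}$$

Here $\partial_X$ and $\partial_M$ act on the two blocks of $W$. For a function of $W_X$ alone, define $J_0$ in the same way with $\mathbb P_0$ in place of $\mathbb P_1$. The first term measures variance, and the last two control the bias caused by measurement error.

> **Algorithm 1: Cross-fitted weighting estimator**
>
> **Step 0.** Split the sample at random into folds $\mathcal D_1,\mathcal D_2$ whose sizes differ by at most one.
>
> **Step 1.** On $\mathcal D_1$, compute the sample covariance $\hat\Sigma_X$ from all units and $\hat\Sigma_M$ from the treated units. Let $V_X$ and $V_M$ collect the orthonormal eigenvectors of $\hat\Sigma_X/p$ and $\hat\Sigma_M/q$ with eigenvalues above $N^{-1/4}$. On $\mathcal D_2$, set $W_X=p^{-1/2}V_X^\top X$ and $W_M=q^{-1/2}V_M^\top M$.
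>
> **Step 2.** Let $\hat w_0$ minimize $J_0$ over polynomials in $W_X$ of degree at most $D$, subject to $\mathbb P_0[w\cdot(1,W_X)]=(1,0)$. Put $\hat\delta=\mathbb P_0[\hat w_0W_M]$.
>
> **Step 3.** Let $\hat w_1$ minimize $J_1$ over polynomials in $W$ of degree at most $D$, subject to $\mathbb P_1[w\cdot(1,W_X,W_M)]=(1,0,\hat\delta)$. Put $\hat\theta^{(1)}=\mathbb P_1[\hat w_1Y]$.
>
> **Step 4.** Exchange the folds to obtain $\hat\theta^{(2)}$.
>
> **Return** $\hat\theta=(\hat\theta^{(1)}+\hat\theta^{(2)})/2$.

Each program minimizes a positive definite quadratic form under linear constraints. Its solution therefore has a closed form and is linear in the right-hand side of the constraints. The programs are feasible with probability tending to one, and the output may be defined arbitrarily otherwise.

For inference, give unit $i$ the coefficient $\hat\lambda_i=\sqrt n\,\hat w_{A_i}(W_i)/(2n_i)$, where $n_i$ is the number of units in its fold and arm. In $\mathcal D_2$, regress $Y$ on $(1,W)$ among the treated. Let $\hat\sigma_\epsilon^2$ be the mean squared residual and $\hat\gamma$ the coefficient of $W_M$. Then regress $\hat\gamma^\top W_M$ on $(1,W_X)$ among the controls, and let $\hat\sigma_\eta^2$ be the mean squared residual. Set

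$$\hat\sigma^2=\hat\sigma_\epsilon^2\sum_{A_i=1}\hat\lambda_i^2+\hat\sigma_\eta^2\sum_{A_i=0}\hat\lambda_i^2 .$$

Let $\hat T^2$ be the sum of the four minimized objectives. Our interval of level $1-\tau$ is

$$\mathrm{CI}=\Big[\hat\theta\pm n^{-1/2}\big(z_{1-\tau/2}\,\hat\sigma+\hat T/\sqrt\ell\big)\Big],\tag{4.2}$$

where $z_{1-\tau/2}$ is the standard normal quantile.

## 5 Theoretical Analysis

All limits are taken as $N=n\wedge p\wedge q\to\infty$, and the model may change with $n$.

We begin with FARMA. That estimator uses fixed numbers $\tilde p\ge\bar p$ and $\tilde q\ge\bar q$ of principal components, computed from the whole training fold. It adds the intercepts of the two least-squares regressions described above and averages over the two splits. To state its influence function, let $F_1=(1,f_X,f_M)$, $F_0=(1,f_X)$ and $\Omega_a=\mathbb E[F_aF_a^\top\mid A=a]$, and put

$$h_1=(1,0,\delta_0)^\top\Omega_1^{-1}F_1,\quad h_0=(1,0)^\top\Omega_0^{-1}F_0,\quad\eta=\gamma_1^\top u_0,\quad\psi=\frac{A}{\pi_1}h_1\epsilon_1+\frac{1-A}{\pi_0}h_0\eta .$$

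An estimator $\tilde\theta$ has the *oracle expansion* if

$$\sqrt n(\tilde\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\psi_i+o_p(1).\tag{5.1}$$

**Proposition 5.1.** *Along every sequence in $\mathcal M$,*

$$\hat\theta_{\mathrm{FARMA}}-\theta_0=\frac1n\sum_{i=1}^n\psi_i+O_p\Big(\frac1n+\frac1{p\wedge q}\Big).$$

*In particular, FARMA satisfies (5.1) whenever $(p\wedge q)/\sqrt n\to\infty$.*

This answers the question of Yadav et al. It also removes their conditions on $\log(p\vee q)$ and on the rows of the loading matrices. Our main theorem goes below the threshold $\sqrt n$.

**Theorem 5.2 (Rate, asymptotic normality and coverage).** *Let $\hat\theta$ be given by Algorithm 1, and fix any shape $\Lambda$.*

*(a) Along every sequence in $\mathcal M(\Lambda)$,*

$$\hat\theta-\theta_0=O_p(n^{-1/2}+\ell r),\qquad\hat\sigma+\hat T=O_p(1+\sqrt n\,\ell r).$$

*(b) If $\ell\to\infty$ and $\sqrt n\,r\to0$, then along every sequence in $\mathcal M(\Lambda)$,*

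$$\sqrt n(\hat\theta-\theta_0)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).$$

*(c) If $\ell\to\infty$, then $\liminf\,\inf_{P\in\mathcal M}P(\theta_0\in\mathrm{CI})\ge1-\tau$.*

*(d) If $\ell\to\infty$ and $\ell\sqrt n/m\to0$, then along every sequence in $\mathcal M$, $\hat\theta$ satisfies (5.1) and $\hat\sigma^2-\mathbb E\psi^2\to0$ in probability.*

*Parts (a) and (b) also hold along every sequence in $\mathcal M$ if $r$ is replaced by $1/m$.*

Suppose $\chi_X=\chi_M=0$ and take $\ell=\log N$. Then $\hat\theta$ is $\sqrt n$-consistent and asymptotically normal with no relation among $n$, $p$ and $q$. The extra term in (4.2) is negligible, so the interval has length $O_p(n^{-1/2})$ and asymptotically exact coverage. By part (c), the user need not know whether this case obtains.

The next result shows that the rate and the growth condition cannot be improved.

**Theorem 5.3 (Optimality).** *Fix $\Lambda$ and let $K\ge K_0(\Lambda)$.*

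*(a) There is $c>0$ such that, for all $n$, $p\ge\bar p$ and $q\ge\bar q$,*

$$\inf_{\tilde\theta}\sup_{P\in\mathcal M(\Lambda)}P\Big\{|\tilde\theta-\theta_0|\ge c\Big(\frac1{\sqrt n}+\frac{\chi_X}p+\frac{\chi_M}q\Big)\Big\}\ge\frac14 .$$

*Algorithm 1 with $\ell=1$ attains this rate.*

*(b) There exist statistics $\tilde\theta$ and $0<\tilde\sigma=O_p(1)$ such that $\sqrt n(\tilde\theta-\theta_0)/\tilde\sigma\xrightarrow{d}\mathcal N(0,1)$ along every sequence in $\mathcal M(\Lambda)$ if and only if $\sqrt n\,r\to0$.*

The four cases are as follows.

| $(\chi_X,\chi_M)$ | Minimax rate | Exact condition for $\sqrt n$-inference as $p,q\to\infty$ |
|---|---|---|
| $(0,0)$ | $n^{-1/2}$ | none |
| $(1,0)$ | $n^{-1/2}+p^{-1}$ | $p\gg\sqrt n$ |
| $(0,1)$ | $n^{-1/2}+q^{-1}$ | $q\gg\sqrt n$ |
| $(1,1)$ | $n^{-1/2}+p^{-1}+q^{-1}$ | $p\wedge q\gg\sqrt n$ |

The last row shows that the condition in Proposition 5.1 is necessary for any estimator that is to satisfy (5.1) throughout $\mathcal M$. Even in the first row, the oracle expansion cannot in general be extended below $\sqrt n$.

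**Proposition 5.4.** *There is a shape with $\mathcal G_0=\mathcal G_1=\mathcal G_u=\{0\}$ such that, if $K$ is large enough and $p=O(\sqrt n)$, no estimator satisfies (5.1) along every sequence in $\mathcal M(\Lambda)$.*

**Remark 5.1 (Natural effects).** Within arm $a$, the outcome equals $\theta_{aa}$ plus a linear function of $f_X$ plus an independent centered error. Compute the weights of Step 2 in arm $a$ and apply them to $Y$. The argument for (C.4) below shows that the result estimates $\theta_{aa}$ with error $O_p(n^{-1/2}+\ell r)$. Both natural effects are therefore estimated at this rate.

## 6 Conclusion and Future Work

In the model of Yadav et al. (2026), the number of surrogates must keep pace with the sample size only when an independent Gaussian component is imbalanced between the arms. The threshold is then $\sqrt n$. In all other cases, arbitrarily slow growth suffices for $\sqrt n$-inference.

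The results have limits. They use the independence and the sub-Gaussian tails in Assumption 3.1. The constants in Theorem 5.2(a) depend on $\Lambda$ and can be large near a Gaussian law, although coverage is uniform. The tuning rules are asymptotic, and we have not studied them numerically. The smallest attainable variance when $p\wedge q\ll\sqrt n$ remains open.

## A Appendix

### A.1 Notation

Constants $c,C>0$ may depend on $K,\bar p,\bar q$, and on $\Lambda$ when a shape is involved. The scores satisfy

$$W_X=H_Xf_X+e_X,\qquad H_X=p^{-1/2}V_X^\top\Gamma_X,\qquad e_X=p^{-1/2}V_X^\top u_X,$$

and likewise for $M$. For fixed $V_X$ and $V_M$, we have $\|e_X\|_{\psi_2}\le Kp^{-1/2}$ and $\|e_M\|_{\psi_2}\le Kq^{-1/2}$. Put $H=\operatorname{diag}(H_X,H_M)$.

When $H$ is invertible, define, in the control and treated arms respectively,

$$U_0=H_X^{-1}W_X,\qquad U_1=\big(H_X^{-1}W_X,\ H_M^{-1}W_M-\delta_1-B_1H_X^{-1}W_X\big).$$

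These equal $f_X$ and $(f_X,u_1)$, plus independent centered errors. The errors have sub-Gaussian norm $O(m^{-1/2})$ when $H^{-1}$ is bounded. By independence, the Gaussian directions of $(f_X,u_1)$ given $A=1$ are $\mathcal G_1\times\mathcal G_u$.

### A.2 Supporting Results

**Lemma A.1 (Scores).** *With probability tending to one, Step 1 retains exactly $\bar p$ and $\bar q$ eigenvectors, and the singular values of $H$ lie in $[c,C]$. The same bounds hold with probability tending to one for the projections of FARMA. For large $m$, they also hold when $V_X$ and $V_M$ are the leading $\bar p$ and $\bar q$ eigenvectors of $\operatorname{Cov}(X)$ and $\operatorname{Cov}(M\mid A=1)$.*

*Proof.* Since $\mathbb E\|X\|^4\le Cp^2$, a second-moment calculation gives $\|\hat\Sigma_X-\operatorname{Cov}(X)\|_F=O_p(p/\sqrt n)$. Hence

$$\big\|\hat\Sigma_X/p-\Gamma_X\operatorname{Cov}(f_X)\Gamma_X^\top/p\big\|=O_p(n^{-1/2}+p^{-1})=o_p(N^{-1/4}).$$

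The second matrix has the same column space as $\Gamma_X$, and its $\bar p$ nonzero eigenvalues lie in $[c,C]$. Weyl's inequality gives the number of eigenvectors retained. By the Davis–Kahan theorem, $V_XV_X^\top$ is within $o_p(1)$ of the projection onto that column space. So $H_X^\top H_X=\Gamma_X^\top\Gamma_X/p+o_p(1)$.

Additional eigenvectors can only increase $H_X^\top H_X$, which never exceeds $\Gamma_X^\top\Gamma_X/p$. The same argument applies to $M$, in the treated arm or in the whole fold. The population version omits the sampling error. ∎

For $x,v\in\mathbb R^k$, call $(x,v)$ *admissible* if $\varphi_\xi(x+\zeta v)\ne0$ whenever $|\zeta|=1$. For such a pair, define

$$d(x,v)=\operatorname{Re}\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\nabla\varphi_\xi}{\varphi_\xi}(x+\zeta v)\,d\zeta\in\mathbb R^k.$$

**Lemma A.2 (Zeros detect all non-Gaussian directions).** *The vectors $d(x,v)$ span $\mathcal G(\xi)^\perp$.*

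*Proof.* Let $y\in\mathcal G(\xi)$. By analytic continuation, $y^\top\nabla\varphi_\xi$ is an affine function times $\varphi_\xi$ on $\mathbb C^k$. Cauchy's theorem gives $y^\top d(x,v)=0$.

Conversely, suppose $v$ is orthogonal to all these vectors. Fix a real $x$ and put $F(\zeta)=\varphi_\xi(x+\zeta v)$. This function is entire and $F(0)>0$, so $(x,\rho v)$ is admissible for all but countably many $\rho>0$. By the argument principle, the number of zeros of $F$ in $|\zeta|<\rho$ is $\rho v^\top d(x,\rho v)=0$.

Thus $F$ has no zeros. Sub-Gaussianity gives $|F(\zeta)|\le\exp\{C_{x,v}(1+|\zeta|^2)\}$. By Hadamard's factorization theorem, a zero-free entire function with this growth is the exponential of a polynomial of degree at most two. Writing $\kappa=\log\varphi_\xi$, we obtain

$$\kappa(x+sv)=\kappa(x)+b_1(x)s+b_2(x)s^2,\qquad x\in\mathbb R^k,\ s\in\mathbb R.$$

The function $\kappa$ is convex, and $0\le\kappa(x)-x^\top\mu\le C\|x\|^2$. So $b_2(x)=\lim_{s\to\infty}\kappa(x+sv)/s^2$ is convex and bounded on $\mathbb R^k$, hence constant. It follows that both functions

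$$\pm b_1(x)=\lim_{s\to\pm\infty}\frac{\kappa(x+sv)-b_2s^2}{|s|}$$

are convex. Therefore $b_1=v^\top\nabla\kappa$ is affine, and $v\in\mathcal G(\xi)$. ∎

**Lemma A.3 (Exact instruments).** *Fix a law $\xi$ as in Definition 3.1. Let $U=\xi'+e$, where $\|\xi'\|_{\psi_2}\le C$ and $\xi'$ has the cumulants of $\xi$ apart from the covariance. Suppose $e$ is independent of $\xi'$, $\|e\|_{\psi_2}\le Cm^{-1/2}$, and $m$ is large enough. Let $d\in\mathcal G(\xi)^\perp$ with $\|d\|\le C$.*

*(i) There is a function $g$ of the form (A.1) with $\mathbb Eg(U)=0$ and $\mathbb E[g(U)U]=d$.*

*(ii) Let $\mathbb P$ be the empirical law of at least $cn$ independent copies of $U$. With probability tending to one, there is a function $g$ of the form (A.1), with denominators bounded away from zero, such that*

$$\mathbb P\,\partial^\nu g=0\ \text{ for every }|\nu|\ge0,\qquad\mathbb P[g(U)U]=d+O_p(n^{-1/2}).$$

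*Proof.* By Lemma A.2, fix admissible pairs such that the vectors $d(x_j,v_j)$ form a basis of $\mathcal G(\xi)^\perp$. Write $d=\sum_jc_jd(x_j,v_j)$ with bounded $c_j$, and put $z_j(\zeta)=x_j+\zeta v_j$. Define

$$g(y)=\sum_jc_j\operatorname{Re}\frac1{2\pi i}\oint_{|\zeta|=1}\frac{e^{z_j(\zeta)^\top y}}{\tilde\varphi(z_j(\zeta))}\,d\zeta.\tag{A.1}$$

In (i) take $\tilde\varphi=\varphi_U$, and in (ii) take $\tilde\varphi(z)=\mathbb Pe^{z^\top U}$.

We have $\varphi_U(z)=\varphi_\xi(z)e^{z^\top\Delta z/2}\varphi_e(z)$ with $\|\Delta\|\le C$. For large $m$, $|\varphi_e|\ge1/2$ on a ball containing all the discs $\{z_j(\zeta):|\zeta|\le1\}$. Hence $|\varphi_U|\ge c$ on the contours. Also, $\nabla\varphi_U/\varphi_U$ differs from $\nabla\varphi_\xi/\varphi_\xi$ by a function holomorphic on the discs, so the two have the same contour integrals.

For any real $h$, the mean of $g(U+h)$ under the law that defines $\tilde\varphi$ is a combination of the integrals $\oint e^{z_j(\zeta)^\top h}d\zeta$. These all vanish, and so do their derivatives in $h$. The mean of $g(U)U$ is

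$$\sum_jc_j\operatorname{Re}\frac1{2\pi i}\oint\frac{\nabla\tilde\varphi}{\tilde\varphi}(z_j(\zeta))\,d\zeta .$$

This proves (i).

For (ii), expand the exponential. For each fixed $\rho$,

$$\mathbb E\sup_{\|z\|_\infty\le\rho}|\tilde\varphi(z)-\varphi_U(z)|\le\frac C{\sqrt n}\sum_\nu\frac{\rho^{|\nu|}(\mathbb EU^{2\nu})^{1/2}}{\nu!}\le\frac{C_\rho}{\sqrt n},$$

because $(\mathbb EU^{2\nu})^{1/2}\le(C|\nu|)^{|\nu|/2}$. Cauchy's estimates give the same rate for the gradient. Thus $|\tilde\varphi|\ge c/2$ on the contours with probability tending to one, and the contour integrals change by $O_p(n^{-1/2})$. ∎

## B Proof of Theorem 3.1

### B.1 Proof of part (i)

Use the population eigenvectors from Lemma A.1. They depend only on the observed law, so the two models have the same scores $W$, and $H$ is invertible in both.

In the model from $\mathcal M(\Lambda)$, apply Lemma A.3(i) to $U_0$ with $d=-\mu_0$, and to $U_1$ with $d=-(\mu_1,\delta^*)$. This is permitted because $\chi_X=\chi_M=0$. Call the resulting functions $g_0,g_1$, and regard $w_a=1+g_a(U_a)$ as fixed functions of $W$. They satisfy

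$$\mathbb E[w_0\cdot(1,W_X)\mid A=0]=(1,0),\qquad\mathbb E[w_1\cdot(1,W_X,W_M)\mid A=1]=(1,0,H_M\delta_0).\tag{B.1}$$

Since $U_a$ is affine in $W$, each integrand in (A.1) equals $e^{z^\top W}/\mathbb E[e^{z^\top W}\mid A=a]$, where $z$ is affine in $\zeta$ and bounded on the unit disc. Let $e=(e_X,e_M)$ be the score error in *either* model. By independence, the conditional mean of the integrand times $e$ is $(\nabla\varphi_e/\varphi_e)(z)$. For $m\ge m_0$ this is holomorphic on the disc. Hence $\mathbb E[w_ae\mid A=a]=0$ in both models.

The first identity in (B.1) now gives $\mathbb E[w_0f_X\mid A=0]=0$ in both models. So $\mathbb E[w_0W_M\mid A=0]=H_M\delta_0$ in both, and the two values of $H_M\delta_0$ agree. The second identity then gives $\mathbb E[w_1\cdot(1,f_X,f_M)\mid A=1]=(1,0,\delta_0)$ in each model, with its own $\delta_0$. Therefore $\theta_0=\mathbb E[w_1Y\mid A=1]$ in both. ∎

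### B.2 Proof of part (ii)

**Base model.** Let $(A,f_X,u_1)$ have the law specified by $\Lambda$. Take $\delta_0=0$, $\delta_1=\delta^*$ and $\alpha_a=0$, so that $\theta_0=0$. All other errors are standard Gaussian. The rows of each loading matrix cycle through the standard basis vectors. Slopes are zero unless stated otherwise.

**Moving variance into a factor.** If $\|y\|^2\le1/(2p)$, we can write $u_X=\Gamma_XyZ+u_X'$. Here $Z\sim\mathcal N(0,1)$, and $u_X'$ is an independent Gaussian vector with covariance between $I/2$ and $I$. Then $X=\Gamma_Xf_X'+u_X'$ with $f_X'=f_X+yZ$. This changes neither the data nor any within-arm cumulant of the factor other than its covariance. The same construction applies to $M$.

Now let $v\in\mathcal G(\xi)$ with $v^\top\Sigma v=1$, and put $\xi'=\xi+\sqrt s\,\Sigma vZ$ and $t=s/(1+s)$. By (3.1) and bivariate Gaussian regression,

$$v^\top\xi=t\,v^\top\mu+(1-t)v^\top\xi'+\omega,\qquad\omega\sim\mathcal N(0,t)\text{ independent of }\xi'.\tag{B.2}$$

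Below, all directions are normalized in this way and $y=\sqrt s\,\Sigma v$, with $\Sigma$ the relevant covariance. We take $s=c/p$ when modifying $f_X$ and $s=c/q$ when modifying $f_M$, for a small constant $c$. In each case we rewrite the same data as a second model of the form (2.1).

**Case 1: $v\in\mathcal G_1$ and $v^\top\mu_1\ne0$.** Take $\beta_1=v$ and modify $f_X$. In the treated arm,

$$Y=t\,v^\top\mu_1+(1-t)v^\top f_X'+(\omega+\epsilon_1).$$

Hence $\theta_0'=t\,v^\top\mu_1$.

**Case 2: $v\in\mathcal G_0$ and $v^\top\mu_0\ne0$.** For a unit vector $\iota$, take $B_0=\iota v^\top$ and $\gamma_1=\iota$, and modify $f_X$. In the control arm,

$$f_M=t(v^\top\mu_0)\iota+(1-t)B_0f_X'+(u_0+\iota\omega).$$

Hence $\theta_0'=t\,v^\top\mu_0$. The intercept $\delta_0$ moves by at most $1/p\le r$.

**Case 3: $v\in\mathcal G_u$ and $v^\top\delta^*\ne0$.** Take $\gamma_1=v$ and modify $f_M$, which adds $yZ$ to $u_A$. By (B.2) with $\xi=u_1$, in the treated arm

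$$Y=t\,v^\top\delta^*+(1-t)v^\top f_M'+(\omega+\epsilon_1).$$

Hence $\theta_0'=t\,v^\top\delta^*$.

**Case 4: $v\in\mathcal G_1$ with $v^\top\mu_1=0$, and $\tilde v\in\mathcal G_u$ with $\tilde v^\top\delta^*\ne0$.** Take $\beta_1=v$ and $B_1=\Sigma_u\tilde vv^\top$, and modify $f_X$. In the treated arm,

$$f_M=\delta^*+(1-t)B_1f_X'+u_1',\qquad u_1'=u_1+\Sigma_u\tilde v\,\omega,\qquad Y=(1-t)v^\top f_X'+\omega+\epsilon_1 .$$

Put $t'=t/(1+t)$ and $\omega'=\omega-t'\tilde v^\top u_1'$. The variables $\omega'$ and $\tilde v^\top u_1'=\tilde v^\top u_1+\omega$ are jointly Gaussian and uncorrelated. By (3.1), $f_X'$, $u_1'$ and $\omega'$ are therefore mutually independent. Substitute

$$\omega=t'\tilde v^\top\{f_M-\delta^*-(1-t)B_1f_X'\}+\omega'$$

into the outcome equation. This gives a model of the form (2.1) with outcome error $\omega'+\epsilon_1$ and $\theta_0'=-t'\tilde v^\top\delta^*$.

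In each case the new errors are independent of one another and of the covariate factor within the arm where they act. The counterfactual errors can be drawn independently. So both models lie in $\mathcal M(\Lambda)$ when $K\ge K_0(\Lambda)$. They also have bounded loading rows, and adding Gaussian noise preserves positivity.

If $\chi_X=1$, one of Cases 1, 2 and 4 applies and gives a gap of order $1/p$. If $\chi_M=1$, Case 3 gives a gap of order $1/q$. The larger gap is at least $cr$. ∎

## C Asymptotic Analysis

### C.1 Supporting Results

In this subsection we work with one split, conditionally on its training fold and on all treatments. We restrict to the event that Lemma A.1 holds and each arm of each fold has at least $cn$ units. Within an arm, the evaluation units are then i.i.d. We write $\mathbb P$, $P$ and $J$ for their empirical law, their population law and the corresponding objective.

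Let $\Phi(x)=(R^{|\nu|}x^\nu/\nu!)_\nu$. A function with $\|w\|_R<\infty$ is the inner product of $\Phi(x)$ with a square-summable sequence of norm $\|w\|_R$. Since $\|\Phi(x)\|\le e^{R\|x\|_1}$,

$$|w(x)|\le\|w\|_Re^{R\|x\|_1},\qquad\|\partial^\nu w\|_R\le R^{|\nu|}\|w\|_R,\qquad\|w\|_R\le N^{1/4}J(w)^{1/2}.\tag{C.1}$$

Write $L$ for any quantity bounded by $Ce^{CR^2}$, so that $L\le N^{o(1)}$. Sub-Gaussianity gives $Pe^{kR\|W\|_1}\le L$ for each fixed $k$. Inserting (C.1) in (4.1) gives the crude bound

$$J(w)\le O_p(n^2)\|w\|_R^2\quad\text{uniformly in }w.\tag{C.2}$$

**Lemma C.1 (The objective controls the bias).** *Uniformly over polynomials $w$,*

$$\|\mathbb P[we_X]\|\le O_p(1)\frac{J(w)^{1/2}}{\ell\sqrt n}.$$

*In the treated arm the same bound holds for $\mathbb P[we_M]$.*

*Proof.* On the polydisc of radius $c\sqrt p$, we have $|\varphi_{e_X}-1|\le1/2$ and $\|\nabla\varphi_{e_X}\|\le C/\sqrt p$. Since $e_X$ is centered, Cauchy's estimates give

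$$\frac{\nabla\varphi_{e_X}}{\varphi_{e_X}}(z_X)=\sum_{|\nu|\ge1}k_\nu z_X^\nu,\qquad\|k_\nu\|\le(C/\sqrt p)^{|\nu|+1}.$$

By independence, $P[e_Xe^{z^\top W}]$ equals this series times $Pe^{z^\top W}$. Applying the differential operator $w(\partial_z)$ at $z=0$ gives the finite expansion $P[we_X]=\sum_\nu k_\nu P\partial_X^\nu w$. Consequently

$$\mathbb P[we_X]=\sum_\nu k_\nu\mathbb P\partial_X^\nu w-\sum_\nu k_\nu(\mathbb P-P)\partial_X^\nu w+(\mathbb P-P)[we_X].$$

By Cauchy–Schwarz and (4.1), the first term has norm at most

$$\frac{J(w)^{1/2}}{\ell\sqrt n}\Big(\sum_{|\nu|\ge1}C^{2|\nu|+2}p^{-(|\nu|-1)/2}\Big)^{1/2}.$$

The series is bounded for large $p$.

For the other two terms, second-moment calculations in sequence space give

$$\|(\mathbb P-P)\Phi\|=O_p(L/\sqrt n),\qquad\|(\mathbb P-P)[\Phi\otimes e_X]\|=O_p(L/\sqrt{np}).$$

Also $\sum_\nu\|k_\nu\|R^{|\nu|}\le CR/p$. By (C.1), the two terms together are at most

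$$O_p(L/\sqrt{np})\|w\|_R\le O_p(LN^{-1/4})\{J(w)/n\}^{1/2}.$$

Finally, $LN^{-1/4}=o(1/\ell)$. The proof for $e_M$ is the same. ∎

Let $w_1^\circ$ solve the program in Step 3 with $\hat\delta$ replaced by $H_M\delta_0$.

**Lemma C.2 (Cost of balancing).** *In either program, uniformly over right-hand sides $t$ of the constraints, the minimizer $w_t$ satisfies*

$$J(w_t)^{1/2}\le O_p(1+\sqrt n\,\ell/m)\|t\|.\tag{C.3}$$

*Along sequences in $\mathcal M(\Lambda)$,*

$$J_0(\hat w_0)^{1/2}+J_1(w_1^\circ)^{1/2}=O_p(1+\sqrt n\,\ell r).$$

*Proof.* The empirical Gram matrix of $(1,W)$ has an inverse of norm $O_p(1)$. So the constraints are met by an affine function whose coefficients are $O_p(1)\|t\|$. Evaluating (4.1) at this function proves (C.3).

For the second claim we construct a nearly feasible weight and then correct it. In the treated arm, the constraints are equivalent to

$$\mathbb P_1w=1,\qquad\mathbb P_1[wU_1]=(0,\delta_0-\delta_1).$$

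*Step 1: an affine part.* With $\Sigma_1$ and $\Sigma_u$ the covariances in the actual model, put

$$b_M=-\chi_M\Sigma_u^{-1}\delta^*,\qquad b_X=-\chi_X(\Sigma_1^{-1}\mu_1+B_1^\top b_M),$$

and let $\Upsilon=b_X^\top H_X^{-1}W_X+b_M^\top H_M^{-1}W_M$. Since $e_X$ and $e_M$ are independent,

$$\operatorname{Cov}(U_1,\Upsilon)=\big(\Sigma_1(b_X+B_1^\top b_M),\ \Sigma_ub_M\big)+O(\|b_X\|/p+\|b_M\|/q).$$

The remainder is $O(r)$. The weight $\bar w=1+\Upsilon-\mathbb P_1\Upsilon$ therefore satisfies $\mathbb P_1\bar w=1$, $J_1(\bar w)^{1/2}=O_p(1+\sqrt n\,\ell r)$, and

$$\mathbb P_1[\bar wU_1]=(0,-\delta^*)-d+O_p(n^{-1/2}+r),$$

where

$$d=-\big((1-\chi_X)(\mu_1+\Sigma_1B_1^\top b_M),\ (1-\chi_M)\delta^*\big).$$

*Step 2: an exact instrument.* We check that $d\perp\mathcal G_1\times\mathcal G_u$. For the second block this is the definition of $\chi_M$. The first block vanishes if $\chi_X=1$. If $\chi_X=\chi_M=0$, it equals $-\mu_1$, which is orthogonal to $\mathcal G_1$. If $\chi_X=0$ and $\chi_M=1$, then $\mathcal G_1=\{0\}$.

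Take $g$ from Lemma A.3(ii) for this $d$, and regard it as a function of $W$. All its derivatives still have empirical mean zero, so both derivative penalties vanish. By (A.1), $|g(x)|\le Ce^{C\|x\|}$ and $|\partial^\nu g(0)|\le C^{|\nu|+1}$. Since $R\to\infty$, we get $\|g\|_R=O(1)$, and hence $J_1(g)=O_p(1)$.

*Step 3: truncation and correction.* Let $g_D$ be the Taylor polynomial of $g$ of degree $D$. Because $D\ge\log n$ and $R\to\infty$,

$$\|g-g_D\|_R\le C(C/R)^D=o(n^{-2}).$$

By (C.2), $J_1(g-g_D)=o_p(n^{-2})$. Since $\|\delta_1-\delta_0-\delta^*\|\le r$, the polynomial $\bar w+g_D$ meets the constraints up to an error $O_p(n^{-1/2}+r)$. The functional $J_1^{1/2}$ is a norm, so by (C.3), correcting this error adds at most

$$O_p\{(1+\sqrt n\,\ell/m)(n^{-1/2}+r)\}=O_p(1+\sqrt n\,\ell r)$$

to it. This proves the bound for $w_1^\circ$.

For the control arm, repeat the three steps with $U_0$, $\Upsilon=-\chi_X\mu_0^\top\Sigma_0^{-1}U_0$ and $d=-(1-\chi_X)\mu_0$. ∎

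### C.2 Proof of Theorem 5.2

Let $\mathcal F$ be generated by the split, by $(A_i,f_{X,i},u_{X,i})$ for all units, and by $(u_{1,i},u_{M,i})$ for the treated units. Step 1 computes $V_M$ from treated units only. Hence $V_X$, $V_M$, $\hat w_0$ and $w_1^\circ$ are $\mathcal F$-measurable in both splits. Given $\mathcal F$, the treated errors $\epsilon_{1,i}$ and the control errors $(u_{0,i},u_{M,i})$ are independent and keep their original laws.

Let $T^2$ be the sum of $J_0(\hat w_0)+J_1(w_1^\circ)$ over both splits. It is $\mathcal F$-measurable. By Lemma C.2,

$$T=O_p(1+\sqrt n\,\ell r)\ \text{ in }\mathcal M(\Lambda),\qquad T=O_p(1+\sqrt n\,\ell/m)\ \text{ in }\mathcal M .$$

Parts 1 and 2 below hold along every sequence in $\mathcal M$.

**Part 1: Linear expansion.** In one split, the constraints and (2.1) give the exact identities

$$H_M^{-1}\hat\delta-\delta_0=\mathbb P_0[\hat w_0u_0]+H_M^{-1}\mathbb P_0[\hat w_0e_M]-B_0H_X^{-1}\mathbb P_0[\hat w_0e_X],\tag{C.4}$$

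$$\hat\theta^{(1)}-\theta_0=\gamma_1^\top(H_M^{-1}\hat\delta-\delta_0)+\mathbb P_1[\hat w_1\epsilon_1]-\beta_1^\top H_X^{-1}\mathbb P_1[\hat w_1e_X]-\gamma_1^\top H_M^{-1}\mathbb P_1[\hat w_1e_M].\tag{C.5}$$

By Chebyshev's inequality given $\mathcal F$, the first two terms of (C.4) are $O_p(T/\sqrt n)$ and $O_p(T/\sqrt{nq})$. By Lemma C.1, the third is $O_p\{T/(\ell\sqrt n)\}$. Thus $\hat\delta-H_M\delta_0=O_p(T/\sqrt n)$.

The minimizer is linear in the right-hand side of the constraints, so (C.3) yields

$$J_1(\hat w_1-w_1^\circ)^{1/2}=O_p\{(n^{-1/2}+\ell/m)T\}=O_p(N^{-1/2}T).\tag{C.6}$$

In particular, $\hat T/T\to1$ in probability. The weights do not depend on the outcome errors. Conditioning on all other variables therefore gives $\mathbb P_1[(\hat w_1-w_1^\circ)\epsilon_1]=O_p(T/\sqrt{nN})$. By Lemma C.1, the last two terms of (C.5) are $O_p\{T/(\ell\sqrt n)\}$.

Define $\lambda_i$ like $\hat\lambda_i$, with $w_1^\circ$ in place of $\hat w_1$. Averaging over the two splits gives

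$$\sqrt n(\hat\theta-\theta_0)=S+O_p(T/\ell),\qquad S=\sum_{A_i=1}\lambda_i\epsilon_{1,i}+\sum_{A_i=0}\lambda_i\eta_i .\tag{C.7}$$

**Part 2: Normal approximation and variance.** Let $\sigma_\epsilon^2=\operatorname{Var}(\epsilon_1)$, $\sigma_\eta^2=\operatorname{Var}(\eta)$ and $s^2=\operatorname{Var}(S\mid\mathcal F)$. Then $c\le s\le CT$. The lower bound holds because $\mathbb P_1(w_1^\circ)^2\ge(\mathbb P_1w_1^\circ)^2=1$.

A moment bound of order $40$ gives $\max_ie^{R\|W_i\|_1}=O_p\{(nL)^{1/40}\}=O_p(n^{1/20})$. By (C.1),

$$\max_i|\lambda_i|=O_p(n^{-1/2}N^{1/4}n^{1/20}T)=O_p(n^{-1/5}T).$$

Also $\mathbb E|\epsilon_1|^3\le C\sigma_\epsilon^2$ and $\mathbb E|\eta|^3\le C\|\gamma_1\|^3\le C\sigma_\eta^2$. The Berry–Esseen theorem for independent summands gives

$$\sup_x\big|P(S\le xs\mid\mathcal F)-P(\mathcal N(0,1)\le x)\big|\le\frac{C\max_i|\lambda_i|}s=O_p(n^{-1/5}T/s).\tag{C.8}$$

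The estimators $\hat\sigma_\epsilon^2$ and $\hat\sigma_\eta^2$ are unchanged if $W$ is replaced by $H^{-1}W$. They are smooth functions of the within-arm sample second moments of $(1,H^{-1}W,Y)$. These moments are within $O_p(N^{-1/2})$ of the population moments of $(1,f_X,f_M,Y)$. There the Gram matrices are well conditioned, and the two functions equal $\sigma_\epsilon^2$ and $\sigma_\eta^2$. Hence

$$|\hat\sigma_\epsilon-\sigma_\epsilon|+|\hat\sigma_\eta-\sigma_\eta|=O_p(N^{-1/4}).$$

Together with (C.6) and the triangle inequality, this gives

$$|\hat\sigma-s|=O_p(N^{-1/4}T)=O_p(T/\ell).\tag{C.9}$$

**Part 3: Conclusions.**

*(a)* We have $S=O_p(T)$. The claim follows from (C.7), (C.9) and the bound on $T$.

*(b)* Here $T/\ell=O_p(1/\ell+\sqrt n\,r)=o_p(1)$. The errors in (C.7) and (C.9) therefore vanish. So does the error in (C.8), since $s\ge c$ and $\ell\le\log n$. Slutsky's theorem gives the claim. The versions of (a) and (b) for $\mathcal M$ use the second bound on $T$.

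*(c)* Let $E=\{s\ge T/\ell\}$, which belongs to $\mathcal F$. On $E$, the error in (C.8) is $O_p(\ell n^{-1/5})=o_p(1)$. By bounded convergence,

$$P(|S|>z_{1-\tau/2}s,\ E)\le\tau+o(1).$$

On the complement, Chebyshev's inequality gives $P(|S|>T\ell^{-3/4},\ E^c)\le\ell^{-1/2}$. So $|S|\le z_{1-\tau/2}s+T\ell^{-3/4}$ with probability at least $1-\tau-o(1)$.

The term $T\ell^{-3/4}$ and the errors in (C.7) and (C.9) are all $o_p(\hat T/\sqrt\ell)$. Hence the interval covers $\theta_0$ with probability at least $1-\tau-o(1)$. The sequence in $\mathcal M$ was arbitrary, so the coverage is uniform.

*(d)* Now $T=O_p(1)$. Let $w^{\rm lin}$ be the affine function that meets the same constraints as $w_1^\circ$. Their difference is $\mathbb P_1$-orthogonal to all affine functions. Hence

$$\mathbb P_1(w_1^\circ-w^{\rm lin})^2=\mathbb P_1(w_1^\circ)^2-\mathbb P_1(w^{\rm lin})^2\le J_1(w^{\rm lin})-\mathbb P_1(w^{\rm lin})^2=O_p\Big(\frac1{\sqrt N}+\frac{n\ell^2}{m^2}\Big).$$

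Moreover, $w^{\rm lin}=(1,0,\delta_0)^\top\hat\Omega^{-1}(1,H^{-1}W)$, where $\hat\Omega=\Omega_1+o_p(1)$ is the Gram matrix of $(1,H^{-1}W)$. So $\mathbb P_1(w_1^\circ-h_1)^2=o_p(1)$. In the same way, $\mathbb P_0(\hat w_0-h_0)^2=o_p(1)$. It follows that

$$\sum_i\Big(\lambda_i-\frac{h_{A_i,i}}{\sqrt n\,\pi_{A_i}}\Big)^2=o_p(1).$$

Chebyshev's inequality given $\mathcal F$ yields $S=n^{-1/2}\sum_i\psi_i+o_p(1)$. The law of large numbers yields $s^2=\mathbb E\psi^2+o_p(1)$. Equations (C.7) and (C.9) complete the proof. ∎

### C.3 Proof of Proposition 5.1

Condition as in Section C.1. FARMA is unchanged by separate invertible linear transformations of its two score vectors, so we may choose convenient coordinates.

Let $H_\perp$ be an orthonormal basis of $\ker H_X^\top$. The vector $H_\perp^\top W_X=H_\perp^\top e_X$ has covariance between $cI/p$ and $CI/p$. Let $Z_X$ be its standardized version, which is centered, isotropic and uniformly sub-Gaussian. With $H_X^\dagger$ the left inverse $(H_X^\top H_X)^{-1}H_X^\top$, put

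$$\tilde e_X=H_X^\dagger e_X-\mathbb E[H_X^\dagger e_XZ_X^\top]Z_X .$$

Then $(f_X+\tilde e_X,Z_X)$ is an invertible linear transformation of $W_X$. Also $\|\tilde e_X\|_{\psi_2}\le C/\sqrt p$, and $\tilde e_X$ is uncorrelated with $Z_X$. Define $Z_M$ and $\tilde e_M$ in the same way.

Within each arm, $\tilde e=(\tilde e_X,\tilde e_M)$ is orthogonal in $L^2$ to $G=(1,f_X,Z_X,f_M,Z_M,Y)$. Therefore

$$\mathbb P_a[\tilde eG^\top]=O_p\{(nm)^{-1/2}\},\qquad\mathbb P_a[\tilde e\tilde e^\top]=O_p(1/m).$$

In these coordinates the Gram matrices are well conditioned, so the estimator is a locally Lipschitz function of the sample second moments. Deleting $\tilde e$ changes it by $O_p(1/n+1/m)$.

After this deletion both regressions are correctly specified. The estimator equals $\tilde\alpha+\tilde\gamma^\top\tilde\delta$. Here $\tilde\alpha$ and $\tilde\gamma$ are the treated intercept and the coefficient of $(f_M,Z_M)$, and $\tilde\delta$ is the control intercept of $(f_M,Z_M)$ regressed on $(1,f_X,Z_X)$. These estimate $\alpha_1$, $(\gamma_1,0)$ and $(\delta_0,0)$ with errors $O_p(n^{-1/2})$.

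The population Gram matrices are block diagonal between $F_a$ and the $Z$ coordinates. The usual least-squares expansion therefore gives

$$\tilde\alpha+\tilde\gamma^\top\tilde\delta-\theta_0=\mathbb P_1[h_1\epsilon_1]+\mathbb P_0[h_0\eta]+O_p(1/n).$$

Each fold has $n\pi_a/2+O_p(\sqrt n)$ units in arm $a$. Averaging over the two splits proves the claim. ∎

## D Lower Bounds

### D.1 Proof of Theorem 5.3

*(a)* Under one of the two models of Theorem 3.1(ii), any estimator has error at least $cr/2$ with probability at least $1/2$.

Next take the base model of Section B.2 and change $\alpha_1$ from $0$ to $n^{-1/2}$. The Kullback–Leibler divergence between the two samples is $\pi_1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So under one of these models, any estimator has error at least $n^{-1/2}/2$ with probability at least $1/4$.

Taking the larger of the two separations proves the bound. Theorem 5.2(a) with $\ell=1$ shows that it is attained.

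*(b)* If $\sqrt n\,r\to0$, choose $\ell\to\infty$ so slowly that $\sqrt n\,\ell r\to0$, and apply parts (a) and (b) of Theorem 5.2.

Otherwise, along a subsequence, Theorem 3.1(ii) gives two models with the same data law and $\sqrt n(\theta_0'-\theta_0)\ge c$. The two studentized statistics then satisfy $t_n'\le t_n-c/\tilde\sigma$. If both converged to $\mathcal N(0,1)$, we would have $\mathbb E[\arctan t_n-\arctan t_n']\to0$. But the integrand is nonnegative, and it is bounded away from zero on the event $\{|t_n|\le C,\ \tilde\sigma\le C\}$. For large $C$ and $n$, this event has probability at least $1/2$, which is a contradiction. ∎

### D.2 Proof of Proposition 5.4

Let $\bar p=\bar q=1$, $\pi_1=1/2$ and $\delta^*=0$. Let $f_X=\xi+Z$, where $\xi\in\{-1,1\}$ satisfies $P(\xi=2A-1\mid A)=3/4$ and $Z$ is an independent standard normal. Then $\mu_1=1/2$. Let $u_1$ be the sum of a random sign and an independent standard normal. None of the three laws is Gaussian, so all three spaces of Gaussian directions are trivial.

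Use the base model of Section B.2 with $\beta_1=1$, except that $u_X\sim\mathcal N(0,I+t\mathbf 1\mathbf 1^\top)$ with $t\in\{0,c/\sqrt n\}$. Since $p=O(\sqrt n)$, we can choose $c$ so that $tp\le1$. Both models then lie in $\mathcal M(\Lambda)$ and have $\theta_0=0$.

The coordinate average $\bar X$ equals $f_X$ plus independent Gaussian noise of variance $\rho=1/p+t\to0$. Let $\tilde\alpha$ be the least-squares intercept of $Y$ on $\bar X$ among the treated. Its population value is $b(\rho)=\mu_1\rho/(\Sigma_1+\rho)$, and its influence function converges to $\psi$ in $L^2$ as $\rho\to0$. Thus

$$\tilde\alpha=b(\rho)+\frac1n\sum_i\psi_i+o_p(n^{-1/2}).$$

If $\tilde\theta$ satisfied (5.1) under both models, then $\tilde\alpha-\tilde\theta=b(\rho)+o_p(n^{-1/2})$. The two values of $b(\rho)$ differ by an amount of order $n^{-1/2}$. We would therefore have a consistent test between the two models.

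However, given $(A,\xi)$, the pair $(\bar X,Y)$ is Gaussian, with a mean that does not depend on $t$ and covariance

$$\begin{pmatrix}1+\rho&A\\A&1+A\end{pmatrix}.$$

The remaining data are conditionally independent of this pair, and their law does not depend on $t$. So the divergence between the two samples is at most $Cn(c/\sqrt n)^2=Cc^2$. For small $c$, Pinsker's inequality rules out a consistent test. ∎
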